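# A SHORT PROOF OF THE BELLMAN CRITERION FOR DISCRETE-TIME STOCHASTIC SYSTEMS WITH FINITE VALUE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Papageorgiou's optimality criterion for finite horizon stochastic systems on Polish spaces with complete information σ-fields. The dynamics are compact-valued and upper semicontinuous, and the rewards are upper semicontinuous with integrable upper bounds. The Bellman functions come from one explicit formula, which involves only countably many ordinary conditional expectations. Necessity of the criterion requires the optimal value to exceed $-\infty$. This is tacit in the original proof, and we show that it cannot be dropped. The results for systems with feedback control constraints follow as a special case.

*Mathematics Subject Classification*: 93E20, 90C39, 28B20

*Key words*: Bellman equation, semicontinuous integrand, conditional expectation, countable base

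**1. Introduction.** This paper gives a new proof of the main theorem of Papageorgiou [7, Theorem 3.1]: in a multivalued stochastic system with finite optimal value, under the hypotheses $H(F)$ and $H(L)$ recalled in Section 3, a feasible program is optimal exactly when Bellman's equation holds along it. Our proof includes the existence of the Bellman functions, which is where most of the difficulty lies. Beyond elementary topology and probability, we quote only the measurable projection theorem. In the last section we deduce the two control theorems of [7].

The argument in [7] passes through a second, global family of Bellman functions. It relies on Klei's theorem on conditional expectations of integrands, Balder's approximation lemma, a convergence theorem of Attouch and the Hiai–Umegaki interchange theorem. None of these is used here.

A more direct method goes back to Rockafellar–Wets [10] and Evstigneev [3]. The shortest version we know is that of Pennanen–Perkkiö–Rásonyi [9, Theorem 4], in $\mathbb R^n$, and our final comparison of expectations is the same as theirs. That proof quotes three results: optimizers can be chosen measurably, partial optimization preserves normal integrands, and normal integrands have conditional expectations. The last is proved in Pennanen–Perkkiö [8, Section 2.1] by extension from a dense set in the Lipschitz case, a monotone convergence theorem for integrands, Lipschitz regularization and truncation. Jamneshan–Kupper–Zapata [4] avoid integrands, but they assume conditional compactness and obtain value functions on spaces of random variables.

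We prove the first of the three results in a few lines and replace the other two by the single formula (4). The function it defines is visibly measurable and upper semicontinuous, whichever versions of the conditional expectations are used. One application of Fatou's lemma identifies it. Thus we need no regularization, extension or uniqueness theorem for integrands, and we never have to prove that the partial maximum is jointly measurable.

Describing a random semicontinuous function by countably many local extrema is the "scalarization" of Korf–Wets [5]. As we recall, they also applied it to conditional expectations, and we claim no priority for that device. Our contribution is to use it to carry out the whole Bellman step at once.

**2. Preliminaries.** Let $(\Omega,\Sigma,\mu)$ be a probability space, $\mathcal G\subseteq\Sigma$ a σ-field, and $X$ a Polish space with Borel σ-field $B(X)$. We write $L^0(\mathcal G,X)$ for the set of $\mathcal G$-measurable maps $\Omega\to X$.

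A *$\mathcal G$-integrand* on $X$ is a $\mathcal G\times B(X)$-measurable function $g:\Omega\times X\to[-\infty,\infty]$ such that every $g(\omega,\cdot)$ is upper semicontinuous (u.s.c.). It is *dominated* if, for some integrable $\varphi$ and almost every $\omega$, we have $g(\omega,\cdot)\le\varphi(\omega)$. We abbreviate $\omega\mapsto g(\omega,\xi(\omega))$ to $g(\xi)$, and do the same for multifunctions. A multifunction $F$ is u.s.c. if $\{x:F(x)\subseteq O\}$ is open whenever $O$ is open.

We take expectations $E$ and conditional expectations $E^{\mathcal G}$ only of random variables with an integrable majorant, and allow the value $-\infty$. Conditional expectation is *local*: if $Z\le Z'$ on $A\in\mathcal G$, then $E^{\mathcal G}Z\le E^{\mathcal G}Z'$ a.e. on $A$.

The following classical result can be found in Castaing–Valadier [2, Theorem III.23].

**Theorem 2.1** (Projection). *If $(\Omega,\mathcal G,\mu)$ is complete, $X$ is Polish and $D\in\mathcal G\times B(X)$, then the projection of $D$ on $\Omega$ belongs to $\mathcal G$.*

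In particular, $\omega\mapsto\sup\{g(\omega,x):(\omega,x)\in D\}$ is $\mathcal G$-measurable for every $\mathcal G\times B(X)$-measurable $g$. Indeed, it exceeds $a$ exactly on the projection of $D\cap\{g>a\}$.

The next proof is the usual selection argument of Kuratowski and Ryll-Nardzewski [6].

**Lemma 2.2.** *If $(\Omega,\mathcal G,\mu)$ is complete, $g$ is a $\mathcal G$-integrand on $X$, and $G$ is a multifunction with nonempty compact values and graph in $\mathcal G\times B(X)$, then there is $\eta\in L^0(\mathcal G,X)$ such that $\eta(\omega)$ maximizes $g(\omega,\cdot)$ over $G(\omega)$ for every $\omega$.*

Proof. The set $G_0(\omega)$ of maximizers is nonempty and compact. Its graph is measurable, because the maximum is measurable in $\omega$. Fix a dense sequence $(y_i)$ in $X$. For $n\ge1$, let $i_n(\omega)$ be the least $i$ such that the closed ball with centre $y_i$ and radius $1/n$ meets $G_{n-1}(\omega)$, and let $G_n(\omega)$ be the intersection. By induction and Theorem 2.1, $i_n$ and the graph of $G_n$ are measurable. The compact sets $G_n(\omega)$ decrease to a point $\eta(\omega)$, and $\eta=\lim_n y_{i_n}$ is measurable.

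Q.E.D.

**3. Systems with multivalued dynamics.** Let $\Sigma_0\subseteq\dots\subseteq\Sigma_N=\Sigma$ be complete σ-fields, let $X_0,\dots,X_N$ be Polish spaces, and let $\gamma_0\in L^0(\Sigma_0,X_0)$. The hypotheses are those of [7].

- $H(F)$: For $1\le k\le N$, the multifunction $F_k:\Omega\times X_{k-1}\to2^{X_k}$ has nonempty compact values, its graph belongs to $\Sigma_k\times B(X_{k-1})\times B(X_k)$, and every $F_k(\omega,\cdot)$ is u.s.c.
- $H(L)$: For $0\le k\le N$, $L_k$ is a real-valued, dominated $\Sigma_k$-integrand on $X_k$.

A *feasible program* is a sequence $x=\{x_k\}_{k=0}^N$ with $x_k\in L^0(\Sigma_k,X_k)$, $x_0=\gamma_0$ and $x_{k+1}\in F_{k+1}(x_k)$ a.e. It is *optimal* if it attains

$$M=\sup\{J(x):x\text{ feasible}\},\qquad J(x)=E\sum_{k=0}^N L_k(x_k).\tag{1}$$

We call $\Sigma_k$-integrands $v_k$ on $X_k$, $0\le k\le N$, *Bellman functions* if $v_N=L_N$ and, for $k<N$,

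$$v_k(\xi)=L_k(\xi)+E^{\Sigma_k}m_k(\xi)\quad\text{a.e., for every }\xi\in L^0(\Sigma_k,X_k),\tag{2}$$

where

$$m_k(\omega,x)=\max\{v_{k+1}(\omega,y):y\in F_{k+1}(\omega,x)\}.$$

This is the definition $v_k=E^{\Sigma_k}(L_k+m_k)$ of [7], with the meaning of the conditional expectation of an integrand written out.

For each $\xi\in L^0(\Sigma_k,X_k)$, Lemma 2.2 gives $\eta\in L^0(\Sigma_{k+1},X_{k+1})$ with

$$\eta\in F_{k+1}(\xi),\qquad v_{k+1}(\eta)=m_k(\xi).\tag{3}$$

By backward induction, $m_k(\xi)$ and $v_k(\xi)$ are therefore measurable and have integrable majorants. So (2) makes sense at every stage.

**Proposition 3.1.** *If $H(F)$ and $H(L)$ hold, then Bellman functions exist. For any countable base $\mathcal O_k$ of $X_k$, one may take $v_N=L_N$ and $v_k=L_k+w_k$ for $k<N$, where $w_k$ is the $\Sigma_k$-integrand*

$$w_k(\omega,x)=\inf_{O\in\mathcal O_k,\ x\in O}\ E^{\Sigma_k}\Big[\sup_{z\in O}m_k(\cdot,z)\Big](\omega).\tag{4}$$

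Proof. Suppose inductively that $v_{k+1}$ is a $\Sigma_{k+1}$-integrand dominated by $\varphi$. For $O\in\mathcal O_k$, the function

$$s_O(\omega)=\sup_{z\in O}m_k(\omega,z)=\sup\{v_{k+1}(\omega,y):z\in O,\ y\in F_{k+1}(\omega,z)\}$$

is measurable by Theorem 2.1, applied in $X_k\times X_{k+1}$, and $s_O\le\varphi$ a.e. Let $c_O$ be any version of $E^{\Sigma_k}s_O$. For real $a$,

$$\{w_k<a\}=\bigcup_{O\in\mathcal O_k}\{c_O<a\}\times O .$$

This set belongs to $\Sigma_k\times B(X_k)$ and has open sections. So $w_k$ is a $\Sigma_k$-integrand, dominated by $E^{\Sigma_k}\varphi$, and $v_k$ is also a dominated $\Sigma_k$-integrand. It remains to show that $w_k(\xi)=E^{\Sigma_k}m_k(\xi)$ a.e. for $\xi\in L^0(\Sigma_k,X_k)$.

On the event $\{\xi\in O\}\in\Sigma_k$ we have $m_k(\xi)\le s_O$. By locality, $E^{\Sigma_k}m_k(\xi)\le c_O$ a.e. on this event. Since $\mathcal O_k$ is countable, $E^{\Sigma_k}m_k(\xi)\le w_k(\xi)$ a.e.

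For the reverse inequality, note as in Berge [1] that $m_k(\omega,\cdot)$ is u.s.c., because $m_k(\omega,x)<a$ says that $F_{k+1}(\omega,x)$ lies in the open set $\{v_{k+1}(\omega,\cdot)<a\}$. Enumerate $\mathcal O_k$, and let $O_n(\omega)$ be its first member that contains $\xi(\omega)$ and has diameter less than $1/n$. Put $t_n(\omega)=s_{O_n(\omega)}(\omega)$. Then $t_n\le\varphi$ a.e., and $t_n\to m_k(\xi)$ by upper semicontinuity. Each event $\{O_n=O\}$ belongs to $\Sigma_k$, and on it locality gives $E^{\Sigma_k}t_n=c_O\ge w_k(\xi)$ a.e. By the conditional Fatou lemma,

$$w_k(\xi)\le\limsup_n E^{\Sigma_k}t_n\le E^{\Sigma_k}m_k(\xi)\quad\text{a.e.}$$

Q.E.D.

We can now prove the main theorem. It holds for every choice of Bellman functions, and so in particular for those of [7].

**Theorem 3.1.** *If $H(F)$ and $H(L)$ hold and $\{v_k\}$ are Bellman functions, then an optimal program exists and $M=Ev_0(\gamma_0)$. A feasible program $x$ is optimal if*

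$$v_k(x_k)=L_k(x_k)+E^{\Sigma_k}v_{k+1}(x_{k+1})\quad\text{a.e.},\qquad k=0,\dots,N-1.\tag{5}$$

*If $M>-\infty$, then optimality of $x$ is equivalent to (5), and also to*

$$v_{k+1}(x_{k+1})=m_k(x_k)\quad\text{a.e.},\qquad k=0,\dots,N-1.\tag{6}$$

Proof. For a feasible program $x$, put $S_k=\sum_{j<k}L_j(x_j)$ and $a_k=E[S_k+v_k(x_k)]$. Then $a_0=Ev_0(\gamma_0)$ and $a_N=J(x)$. By (2) and feasibility,

$$a_k=E[S_{k+1}+m_k(x_k)]\ \ge\ E[S_{k+1}+v_{k+1}(x_{k+1})]=a_{k+1}.\tag{7}$$

Hence $J(x)\le Ev_0(\gamma_0)$, with equality if (6) holds. Starting at $\gamma_0$ and applying (3) $N$ times, we obtain a feasible program satisfying (6). This program is optimal, and $M=Ev_0(\gamma_0)$.

$\Downarrow$: Let $x$ be optimal and $M>-\infty$. Then $a_0=a_N=M$, so both sides of (7) equal the finite number $M$. Ordered random variables with the same finite expectation agree a.e. Cancelling the real-valued $S_{k+1}$ gives (6), and (6) gives (5) by (2).

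$\Uparrow$: If (5) holds, add $S_k$ and take expectations to get $a_k=a_{k+1}$ for all $k<N$. Thus $J(x)=a_0=M$.

Q.E.D.

**Remark.** The condition $M>-\infty$ says only that some feasible program has a finite expected reward. It is not stated in [7], but it is used there when the two sides of the global Bellman equation are subtracted.

Without it, necessity is false. Take $\Omega=(0,1)$ with Lebesgue measure, $N=1$ and $\Sigma_0=\Sigma_1$. Let $X_0$ be a point, $F_1\equiv X_1=\{0,1\}$, $L_0=0$ and $L_1(\omega,y)=y-1/\omega$. Every program has value $-\infty$ and so is optimal. But $v_0=1-1/\omega$, and (5) fails for $x_1\equiv0$.

**4. Systems with feedback control constraints.** Let $Y_0,\dots,Y_N$ be Polish control spaces, and put $Z_k=X_k\times Y_k$. The hypotheses of [7, Section 4] imply the following.

- $H(f)$: For $k<N$, the map $f_k:\Omega\times Z_k\to X_{k+1}$ is $\Sigma_k$-measurable in $\omega$ and continuous on $Z_k$.
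- $H(U)$: Each $U_k:\Omega\times X_k\to2^{Y_k}$ has nonempty compact values, has graph in $\Sigma_k\times B(Z_k)$, and is u.s.c. in $x$.
- $H(L)'$: Each $L_k$ is a real-valued $\Sigma_k$-integrand on $Z_k$, and $\psi_k(\omega)=\sup\{L_k(\omega,x,u):x\in X_k,\ u\in U_k(\omega,x)\}$ has an integrable majorant.

A *feasible policy* is a sequence $(x_k,u_k)\in L^0(\Sigma_k,Z_k)$ with $x_0=\gamma_0$, $u_k\in U_k(x_k)$ and $x_{k+1}=f_k(x_k,u_k)$ a.e. We maximize $E\sum_{k=0}^NL_k(x_k,u_k)$, and denote the supremum by $M'$. The Bellman functions of this problem are

$$v_k(\omega,x)=\max\{L_k(\omega,x,u)+w_k(\omega,x,u):u\in U_k(\omega,x)\}.$$

Here $w_N=0$, and for $k<N$, $w_k$ is a $\Sigma_k$-integrand on $Z_k$ such that

$$w_k(\zeta)=E^{\Sigma_k}v_{k+1}(f_k(\zeta))\quad\text{a.e., for every }\zeta\in L^0(\Sigma_k,Z_k).\tag{8}$$

The next statement gives Theorems 4.1 and 4.2 of [7], again with the finiteness condition made explicit.

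**Theorem 4.1.** *If $H(f)$, $H(U)$ and $H(L)'$ hold, then such integrands $w_k$ exist, and so does an optimal policy. A feasible policy is optimal if*

$$v_k(x_k)=L_k(x_k,u_k)+E^{\Sigma_k}v_{k+1}(x_{k+1})\quad\text{a.e.},\qquad k=0,\dots,N,\tag{9}$$

*where the last term is $0$ for $k=N$. If $M'>-\infty$, then every optimal policy satisfies (9).*

Proof. By Theorem 2.1, $\psi_k$ is $\Sigma_k$-measurable. Replacing $L_k$ by $\min(L_k,\psi_k)$ changes nothing on the graph of $U_k$, so we may assume that $L_k$ is dominated. Add an initial time $-1$, with a one-point space $Z_{-1}$, $\Sigma_{-1}=\Sigma_0$, $L_{-1}=0$ and $f_{-1}=\gamma_0$. On the state spaces $Z_k$, define

$$F_{k+1}(\omega,z)=\{f_k(\omega,z)\}\times U_{k+1}(\omega,f_k(\omega,z)),\qquad -1\le k<N.$$

These multifunctions have nonempty compact values. Their graphs are measurable, since each $f_k$ is jointly measurable. They are u.s.c., because an open set containing $\{x\}\times K$, with $K$ compact, contains a product of neighbourhoods of $x$ and $K$. So Section 3 applies, and the feasible programs of this system are the feasible policies.

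The maximum of $L_{k+1}+w_{k+1}$ over $F_{k+1}(\omega,z)$ is $v_{k+1}(\omega,f_k(\omega,z))$. Hence Proposition 3.1 supplies integrands $w_k$ satisfying (8). For any such $w_k$, the functions $L_k+w_k$, preceded by $v_0(\gamma_0)$ at time $-1$, are Bellman functions of the new system. Condition (6) now reads $(L_k+w_k)(x_k,u_k)=v_k(x_k)$ a.e. for $0\le k\le N$, which by (8) is (9). Since (6) always implies (5), all the assertions follow from Theorem 3.1.

Q.E.D.
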